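# The computational price of policy learning without overlap: Pessimism and knowledge of the behavior policy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether offline policy learning without uniform overlap is possible in polynomial time. Pessimistic methods need only that optimal actions have propensity at least $C_*$. Given a correct outcome model, they do not even need to know the propensities. We examine these guarantees in the logistic model, where regression is a convex program and greedy learning succeeds under uniform overlap.

Assuming subexponential hardness of learning with errors (LWE), we show that the guarantees of pessimism cannot be attained efficiently. With two actions and unknown propensities, the best suboptimality achievable in polynomial time is exactly $\min\{1-C_*,1/2\}$, although the statistical rate is $\tilde O(\sqrt{d/(C_*T)})$. With polylogarithmically many actions, no nontrivial guarantee is achievable even when all propensities are logged. At inverse-polynomial accuracy, both impossibility results follow from polynomial hardness of LWE. We also determine which S-shaped link functions admit efficient pessimism.

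## 1 Introduction

Offline policy learning uses a dataset $\{(X_t,A_t,Y_t)\}_{t=1}^T$ of contexts, actions and rewards to choose a decision rule. The actions come from a behavior policy $e(x,a)=\mathbb P(A=a\mid X=x)$ that the learner does not control. Classical guarantees assume *uniform overlap*, that is, a lower bound on every $e(x,a)$.

Jin, Ren, Yang and Wang (2022) showed that a lower bound for the optimal policy alone is enough. Their method, Pessimistic Policy Learning (PPL), maximizes a lower confidence bound built from known propensities. They contrast it with model-based pessimism, which replaces the propensities by an outcome model. They leave open both efficient optimization and the extension of PPL to unknown propensities. They also observe that model-based methods face similar optimization difficulties.

For a general policy class, even greedy welfare maximization is hard. The informative question is therefore whether *the loss of uniform overlap makes an easy problem hard*. We show that it does, already for logistic regression.

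### 1.1 The role of the behavior policy

We distinguish three levels of knowledge.

- **Unknown:** the learner sees only $(X_t,A_t,Y_t)$.
- **Logged:** it also sees $e(X_t,a)$ for every $t$ and $a$. This is what PPL uses.
- **Callable:** the learned policy may evaluate $e(x,\cdot)$ at a new context $x$.

In the logistic model, the rate $\tilde O(\sqrt{d/(C_*T)})$ is statistically attainable at all three levels. Table 1 shows how they differ computationally.

| Behavior policy | Unlimited time | Polynomial time |
|---|---|---|
| Callable | $0$ | $0$ |
| Logged, two actions | $0$ | $0$ |
| Logged, $K=\lceil\log^4d\rceil$ actions, $C_*=1/K$ | $0$ | $1$ |
| Unknown, two actions | $0$ | $\min\{1-C_*,1/2\}$ |

*Table 1: Infimum of the constant suboptimalities achievable with $\mathrm{poly}(d)$ samples in dimension $d$. Rewards lie in $[0,1]$. The nonzero entries assume subexponential hardness of LWE.*

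### 1.2 Preview of contributions

(i) For two actions and unknown propensities, we give an efficient learner with suboptimality $\min\{1-C_*,1/2\}+\epsilon$ and prove that this constant is optimal (Theorems 4.1 and 4.2). The behavior policy itself guarantees $1-C_*$, and a fair coin guarantees $1/2$. In the worst case, efficient learning improves on neither.

(ii) If every propensity is at least $\underline C$, efficient learners need $\Omega(1/\underline C)$ samples to cross this barrier (Corollary 4.3). The dependence on worst-case overlap, which pessimism removes statistically, thus returns.

(iii) An S-shaped link admits efficient pessimism if and only if its derivative decays at most polynomially at $+\infty$ (Theorem 4.5). For the logistic link, accuracy $1/d$ takes time $\exp(d^{\Omega(1)})$, even when $C_*=0.99$.

(iv) No efficient algorithm with the inputs of PPL matches its guarantee, even if it may output a policy of any form (Theorem 5.2).

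## 2 Background

### 2.1 Data collecting process

There are $K$ actions. A context $X=(X_a)_{a\in\mathcal A}$ consists of feature vectors $X_a\in[-1,1]^d$ whose entries are multiples of $2^{-d}$. Observations are i.i.d., with
$$
X\sim\mathbb P_X,\qquad A\sim e(X,\cdot),\qquad Y\sim\mathrm{Bern}(\mu(X,A)),\qquad \mu(x,a)=g(\theta^\top x_a).
$$
Here $\|\theta\|_1\le d$. Except in Section 4.3, $g(z)=1/(1+e^{-z})$.

Let $\mathcal R(d,K,C_*)$ be the set of instances $(\mathbb P_X,\theta,e)$ in which, almost surely, every action maximizing $\theta^\top X_a$ has $e(X,a)\ge C_*$. We write $\pi^*(X)$ for such an action. Since i.i.d. data are a special case of adaptively collected data, our lower bounds cover both.

### 2.2 Efficient learners and the performance metric

A possibly randomized policy $\pi$ has value $Q(\pi)=\mathbb E[\mu(X,\pi(X))]$ and suboptimality $\mathcal L(\pi)=Q(\pi^*)-Q(\pi)$.

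A learner is a randomized Turing machine that knows $(d,K,C_*)$, chooses its sample size $T$, and outputs any policy $\hat\pi$. Its running time includes reading the data and evaluating $\hat\pi$ at one context. It *achieves* $\rho$ if, for all large $d$ and on every instance, $\mathcal L(\hat\pi)\le\rho$ with probability at least $2/3$.

### 2.3 Hardness assumption

Let $q$ be an odd integer with $n^6\le q\le n^{O(1)}$. Let $\chi$ be a distribution on the integers in $[-q/n^5,q/n^5]$. An algorithm receives independent samples $(v,w)$, with $v$ uniform on $\mathbb Z_q^n$, from one of two sources.

- *Planted:* $w=\langle s,v\rangle+\nu \bmod q$, where $\nu\sim\chi$ and the secret $s$ is drawn once, uniformly from $\{\pm1\}^n$.
- *Null:* $w$ is uniform on $\mathbb Z_q$ and independent of $v$.

It *distinguishes* if its acceptance probabilities differ by at least $1/2$ for infinitely many $n$.

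**Assumption 2.1 (LWE).** For some such $(q,\chi)$:

(a) no algorithm distinguishes in time $\mathrm{poly}(n)$;

(b) for some $\beta\in(1/2,1)$, no algorithm distinguishes in time $\exp(O(n^\beta))$.

Part (b) implies part (a), and each result states which part it uses. With truncated Gaussian noise, this is the binary-secret form of the problem of Regev (2009). Brakerski et al. (2013) and Micciancio (2018) reduce the usual form to it.

### 2.4 Related work

*Pessimism and its implementation.* Without propensities, pessimism is efficient for linear models (Jin, Yang and Wang, 2021). For general models it is usually defined by optimization over a confidence set (Xie et al., 2021; Uehara and Sun, 2022). Wang, Krishnamurthy and Slivkins (2024) implement propensity-based pessimism with a cost-sensitive classification oracle. With a callable behavior policy, one can restrict or regularize the greedy rule (Sachdeva, Su and Joachims, 2020; Huang et al., 2025). Qin and Zhang (2026) show that evaluating a certain coverage coefficient is NP-hard. Our lower bounds concern all learners, whatever objective they use.

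*Separations from supervised learning.* Golowich, Moitra and Rohatgi (2024) separate multistage exploration from regression cryptographically. Kalai and Kanade (2021) show that learning under arbitrary covariate shift is equivalent to reliable learning, which appears harder than ordinary learning. Robins and Ritov (1997) show that propensities are statistically indispensable when outcomes are not modeled. We show that they can be computationally indispensable when outcomes are modeled correctly.

*Halfspaces with Massart noise.* Our proofs build on this literature. When labels are flipped with probability at most $\eta<1/2$, error $\eta+\epsilon$ is efficiently achievable (Diakonikolas, Gouleakis and Tzamos, 2019). For statistical query algorithms, Diakonikolas and Kane (2022) proved a lower bound of $\Omega(\eta)$, and Nasser and Tiegel (2022) obtained the constant $\eta$. Diakonikolas, Kane, Manurangsi and Ren (2022) proved $\Omega(\eta)$ for all algorithms under subexponential LWE.

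From these papers we take slabs that widen along a hidden direction, polynomial features, and the deletion of mass near slab edges. Gaussian lifts of LWE appear in Bruna et al. (2021) and Gupte, Vafa and Vaikuntanathan (2022). Encoding each slab by its own quadratic goes back to Klivans and Sherstov (2009). The new ingredients are a nesting of the slabs that gives the sharp constant, a constant-degree version, and instances whose rewards and propensities can be simulated without the secret.

## 3 When is pessimism easy to compute?

### 3.1 Three benchmarks

Let $\hat\theta$ maximize the log-likelihood over $\|\vartheta\|_1\le d$ to within $1$. This is a convex program. Put $\hat\mu(x,a)=g(\hat\theta^\top x_a)$ and $r_T=d\log(2dKT)/T$. The following facts are essentially known, and Appendix A.1 gives a proof.

**Proposition 3.1.** Each statement holds on $\mathcal R(d,K,C_*)$ with probability at least $0.9$.

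(a) If $e\ge\underline C$ everywhere, the greedy rule $\arg\max_a\hat\mu(x,a)$ has suboptimality $O(\sqrt{r_T/\underline C})$.

(b) If $e$ is callable, the rule $\arg\max_{a:\,e(x,a)\ge C_*}\hat\mu(x,a)$ has suboptimality $O(\sqrt{r_T/C_*})$.

(c) With unlimited time, suboptimality $O(\sqrt{r_T/C_*})$ is attainable without propensities.

### 3.2 What makes the remaining cases difficult?

Suppose each treatment was given only to people for whom it works. Every logged reward is then $1$, and regression does not locate the people for whom it fails. That information lies in where the behavior policy withheld the treatment.

We construct behavior policies for which this pattern is statistically visible, while an efficient observer cannot tell the data from a randomized trial. The two actions occupy neighboring thin slabs along a hidden direction. The slabs widen away from the origin, those of action $1$ slightly faster. Each slab of action $1$ absorbs its neighbor before meeting any other slab. This nesting keeps the optimal action's propensity above $C_*$ at every context, without losing a constant factor.

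## 4 Learning from an unknown behavior policy

### 4.1 Suboptimality upper bound

**Theorem 4.1.** For every $C_*\in(0,1]$ and $\epsilon>0$, a learner without propensities achieves $\min\{1-C_*,1/2\}+\epsilon$ on $\mathcal R(d,2,C_*)$ in time $\mathrm{poly}(d,1/\epsilon)$.

For $C_*>1/2$, the learner is greedy where $\min_a\hat\mu(x,a)<1-C_*$. Elsewhere it predicts the logged action with a noise-tolerant classifier. The proof is in Appendix A.2.

### 4.2 Optimality among efficient learners

**Theorem 4.2.** Suppose Assumption 2.1(b) holds. Fix $C_*\in(0,1)$ and $\epsilon>0$. No polynomial-time learner without propensities achieves
$$\min\{1-C_*,\,1/2\}-\epsilon$$
on $\mathcal R(d,2,C_*)$.

The proof is in Appendix C.1, together with two consequences.

**Corollary 4.3.** Let $\underline C=\underline C(d)\to0$. Theorem 4.2 remains true under the additional promise $e\ge\underline C$, for learners with $T\le1/(100\underline C)$.

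For example, take $\underline C=d^{-10}$ and constant $C_*$. Then $\tilde O(d)$ samples suffice statistically for small constant suboptimality. Efficient learners need $\Omega(d^{10})$ samples, and the greedy rule succeeds with $\tilde O(d^{11})$.

**Corollary 4.4.** Suppose Assumption 2.1(b) holds. Fix $\eta\in(0,1/2)$ and $\epsilon>0$. No polynomial-time algorithm learns halfspaces with Massart noise $\eta$ to error $\eta-\epsilon$, even when the best halfspace has error $o(1)$.

This sharpens the cryptographic bound $\Omega(\eta)$ to the constant attained by the known algorithm.

### 4.3 Which outcome models are tractable?

Call $g$ *S-shaped* if it is a polynomial-time computable distribution function with a bounded unimodal density $g'$. Call it *tractable* if some learner without propensities achieves $\epsilon$ on $\mathcal R(d,K,C_*)$ in time $\mathrm{poly}(d,K,1/C_*,1/\epsilon)$.

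**Theorem 4.5.** (a) Under Assumption 2.1(a), an S-shaped link is tractable if and only if
$$
g'(z)\ge z^{-c}\quad\text{for some $c>0$ and all large $z$.}\tag{1}
$$
If (1) fails, no polynomial-time learner achieves $1/d$ on $\mathcal R(d,2,C_*)$, for any fixed $C_*\in(0,1)$.

(b) Under Assumption 2.1(b), for the logistic link, the same impossibility holds for running time $\exp(d^{c})$ with some $c>0$.

Thus the logit, probit and complementary log-log links are intractable, while the Cauchy link is tractable. The lower tail plays no role. The two actions in the hard instances differ in mean reward by at least $1/3$ at every context, so a margin condition does not help. The proof is in Appendices A.4 and C.2.

## 5 Learning from logged propensities

### 5.1 Suboptimality upper bound for two actions

With two actions, a small logged propensity reveals which action is optimal. This removes the barrier, as shown in Appendix A.3.

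**Proposition 5.1.** With logged propensities, $\epsilon$ is achievable on $\mathcal R(d,2,C_*)$ in time $\mathrm{poly}(d,1/C_*,1/\epsilon)$.

### 5.2 Hardness for many actions

**Theorem 5.2.** Consider polynomial-time learners with logged propensities.

(a) Under Assumption 2.1(b), for every fixed $\epsilon>0$, none achieves $1-\epsilon$ on $\mathcal R(d,K,1/K)$ with $K=\lceil\log^4d\rceil$.

(b) Under Assumption 2.1(a), none achieves $1/d$ on $\mathcal R(d,K,1/K)$ for all $K\le d$.

The proof is in Appendix C.3. On the same inputs, PPL over linear policies has suboptimality $\tilde O(\sqrt{dK/T})$ (Jin et al., 2022, Section 4.1). No efficient surrogate objective or relaxation can preserve that guarantee. By Proposition 3.1(b), one call to the behavior policy at deployment restores it.

## Discussion

An outcome model can replace knowledge of the behavior policy statistically while failing to replace it computationally. This gives a reason to retain the behavior policy as executable code, in addition to logging its propensities.

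**Scope.** The lower bounds are worst-case and conditional on LWE. At constant suboptimality they are superpolynomial. We prove the stronger bound $\exp(d^{\Omega(1)})$ only at inverse-polynomial suboptimality.

**A fixed number of actions.** For fixed $K\ge3$, we do not determine the exact threshold with unknown propensities, or whether logged propensities suffice.

## References

Auer, Herbster and Warmuth (1995). Exponentially many local minima for single neurons. *NeurIPS*.

Brakerski, Langlois, Peikert, Regev and Stehlé (2013). Classical hardness of learning with errors. *STOC*.

Bruna, Regev, Song and Tang (2021). Continuous LWE. *STOC*.

Diakonikolas, Gouleakis and Tzamos (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.

Diakonikolas and Kane (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*.

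Diakonikolas, Kane, Manurangsi and Ren (2022). Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*.

Golowich, Moitra and Rohatgi (2024). Exploration is harder than prediction. *FOCS*.

Gupte, Vafa and Vaikuntanathan (2022). Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*.

Huang, Block, Liu, Jiang, Krishnamurthy and Foster (2025). Is best-of-N the best of them? *ICML*.

Jin, Ren, Yang and Wang (2022). Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

Jin, Yang and Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.

Kalai and Kanade (2021). Efficient learning with arbitrary covariate shift. *ALT*.

Klivans and Sherstov (2009). Cryptographic hardness for learning intersections of halfspaces. *JCSS*.

Micciancio (2018). On the hardness of learning with errors with binary secrets. *Theory of Computing*.

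Nasser and Tiegel (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*.

Qin and Zhang (2026). Taming the monster every context. arXiv:2602.09456.

Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. *JACM*.

Robins and Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.

Sachdeva, Su and Joachims (2020). Off-policy bandits with deficient support. *KDD*.

Uehara and Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.

Wang, Krishnamurthy and Slivkins (2024). Oracle-efficient pessimism. *AISTATS*.

Xie, Cheng, Jiang, Mineiro and Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

## A Proofs of the upper bounds

Write $\mathrm{err}(\vartheta)=\mathbb E[(g(\vartheta^\top X_A)-g(\theta^\top X_A))^2]$.

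### A.1 Proof of Proposition 3.1

Let $L$ be the log-likelihood. For fixed $\vartheta$, the Hellinger affinity gives
$$\mathbb E\exp\{(L(\vartheta)-L(\theta))/2\}\le\exp\{-T\,\mathrm{err}(\vartheta)/4\}.$$
Apply Markov's inequality over a $1/T$-net of the $\ell_1$ ball, of size at most $(3dT)^d$. Since $L$ is $T$-Lipschitz, with probability $0.99$,
$$
\mathrm{err}(\vartheta)\le 2(L(\theta)-L(\vartheta))/T+Cr_T\quad\text{for all }\|\vartheta\|_1\le d.
$$
Hence $\hat\Theta=\{\vartheta:L(\vartheta)\ge\max L-CTr_T/2\}$ contains $\theta$ and $\hat\theta$, and all its members have $\mathrm{err}=O(r_T)$.

If a deterministic policy $\pi$ has $e(X,\pi(X))\ge c$, its values under $\vartheta$ and $\theta$ differ by at most $\sqrt{\mathrm{err}(\vartheta)/c}$. Applying this to $\hat\pi$ and $\pi^*$ proves (a) and (b).

For (c), maximize over linear argmax policies the smallest empirical value over $\vartheta\in\hat\Theta$. These policies realize $(TK)^{O(d)}$ action patterns on $T$ contexts. Together with the net, this shows that all empirical values are within $O(\sqrt{r_T})$ of their means. Since $\theta\in\hat\Theta$,
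$$Q(\hat\pi)\ge\min_{\vartheta\in\hat\Theta}\mathbb E[g(\vartheta^\top X_{\pi^*(X)})]-O(\sqrt{r_T})\ge Q(\pi^*)-O(\sqrt{r_T/C_*}).\qquad\square$$

### A.2 Proof of Theorem 4.1

A fair coin achieves $1/2$, so assume $\eta=1-C_*<1/2$ and $\epsilon\le C_*$. Define
$$\mathcal N=\{x:\ e(x,a)\ge\epsilon\text{ and }|\hat\mu(x,a)-\mu(x,a)|>\epsilon\text{ for some }a\}.$$
Then $\mathbb P(\mathcal N)\le\mathrm{err}(\hat\theta)/\epsilon^3$, which is at most $\epsilon$ for polynomial $T$.

We use the theorem of Diakonikolas, Gouleakis and Tzamos (2019). Suppose points in $\mathbb R^d$ have bit complexity $b$, and each label disagrees with a fixed halfspace with conditional probability at most $\eta<1/2$. Then a classifier of error at most $\eta+\epsilon$ can be found in time $\mathrm{poly}(d,b,1/\epsilon)$. Repetition and validation make the success probability $0.99$.

Let $D=\{x:\min_a\hat\mu(x,a)\ge\eta\}$. Conditional on $X\in D$, the pair $(X_1-X_0,A)$ satisfies this hypothesis. Using fresh data, we obtain $h$ with
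$$\mathbb P(X\in D,\ h(X)\ne A)\le\eta\,\mathbb P(D)+\epsilon.$$
If $\mathbb P(D)\le\epsilon$, any $h$ satisfies this bound. Play $h$ on $D$ and the greedy action elsewhere.

Consider $x\notin\mathcal N$ at which the chosen action $a$ is suboptimal. Then $e(x,a)\le\eta$.

- If $x\notin D$, then $\hat\mu(x,\pi^*(x))<\eta$, so the loss is at most $\eta+\epsilon$.
- If $x\in D$ and $e(x,a)<\epsilon$, the loss is at most $1\le1-e(x,a)+\epsilon$.
- If $x\in D$ and $e(x,a)\ge\epsilon$, then $\mu(x,a)\ge\eta-\epsilon$. The loss is again at most $1-e(x,a)+\epsilon$.

On $D$ we have $1-e(x,a)=\mathbb P(A\ne h(x)\mid X=x)$. Integrating gives $\mathcal L(\hat\pi)\le\eta+3\epsilon$. Rescale $\epsilon$. $\square$

### A.3 Proof of Proposition 5.1

Take $\epsilon\le C_*$ and $\mathcal N$ as above. Label $x$ by the rule in Proposition 3.1(b). Call $x$ *decisive* if only one action has propensity at least $C_*$, or if $|\hat\mu(x,1)-\hat\mu(x,0)|>2\epsilon$. Outside $\mathcal N$, decisive contexts are labeled by their unique optimal action, and other contexts have reward gap at most $4\epsilon$.

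Draw $m=O(d\epsilon^{-1}\log(2/\epsilon))$ fresh logged contexts, having chosen $T$ so that $\mathbb P(\mathcal N)\le\min\{\epsilon,1/(100m)\}$. With probability $0.99$, none lies in $\mathcal N$. Linear programming then finds a halfspace in $x_1-x_0$ consistent with the decisive ones. By the VC bound, it mislabels decisive contexts of mass at most $\epsilon$. Its suboptimality is at most $6\epsilon$. $\square$

### A.4 Proof of sufficiency in Theorem 4.5(a)

By padding, assume $g'(d)\ge d^{-c}$. The matching loss $\int_0^{\vartheta^\top X_A}(g(u)-Y)\,du$ (Auer et al., 1995) is convex and Lipschitz. Its excess risk is at least $\mathrm{err}(\vartheta)/(2\sup g')$. Projected stochastic gradient descent therefore gives $\|\hat\theta\|_1\le d$ and $\mathrm{err}(\hat\theta)\le r$ in time $\mathrm{poly}(d,1/r)$.

Put $\kappa=\max\{d^c,2d/\epsilon\}$. We claim that for $z,z'\in[-d,d]$,
$$g(z)\ge g(-d)+2\epsilon\quad\Longrightarrow\quad|z-z'|\le\kappa|g(z)-g(z')|.$$
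Choose $z_0$ with $g(z_0)=g(-d)+\epsilon$. The density is at least $\epsilon/(2d)$ somewhere in $[-d,z_0]$, so unimodality gives $g'\ge1/\kappa$ on $[z_0,d]$. This settles $z'\ge z_0$. For $z'<z_0$, use $g(z)-g(z')\ge\epsilon$.

Define
$$D=\{v:g(\hat\theta^\top v)\ge g(-d)+2\epsilon\},\qquad \Sigma=\mathbb E[1\{X_A\in D\}X_AX_A^\top],\qquad \Delta=\hat\theta-\theta.$$
The claim gives $\Delta^\top\Sigma\Delta\le\kappa^2r$. From polynomially many fresh samples, compute $\Lambda$ with $\Sigma+rI\preceq\Lambda\preceq\Sigma+3rI$.

Call $v\in D$ *trusted* if $v^\top\Lambda^{-1}v\le d/(C_*\epsilon)$. For trusted $v$,
$$(\Delta^\top v)^2\le d(\kappa^2+12d^2)r/(C_*\epsilon).$$
An inverse-polynomial $r\le C_*\epsilon^2$ thus makes all trusted predictions accurate to $\epsilon$.

Set $f(v)=g(\hat\theta^\top v)$ for trusted $v$ and $f(v)=g(-d)$ otherwise, and act greedily on $f$. Then $f(x_a)\le\mu(x,a)+\epsilon$ everywhere. Since $\mathrm{tr}(\Lambda^{-1}\Sigma)\le d$, overlap and Markov's inequality show that $X_{\pi^*(X)}$ is an untrusted member of $D$ with probability at most $\epsilon$. Hence
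$$\mathbb E f(X_{\pi^*(X)})\ge Q(\pi^*)-3\epsilon-\sqrt{r/C_*},$$
and $\mathcal L(\hat\pi)\le5\epsilon$. $\square$

## B Construction of the hard distributions

Write $|y|_{\mathbb T}$ for the distance from $y$ to $\mathbb Z$. Put $\tau=\sqrt{n\log n}$ and $\zeta=n^{-3}$. Throughout, $n$ is large, and implicit constants may depend on fixed parameters such as $C_*$.

We describe the samplers with real numbers. Their final outputs are discrete, and $\mathrm{poly}(d)$ bits of precision reproduce each output law within total variation $2^{-d}$. Rejection loops are cut off after polynomially many trials, with an error of the same order. These errors are negligible at every sample size used below.

### B.1 Sampling a phase and embedding a polynomial

**Lemma B.1.** Given $\gamma\in[1/2,2]$ and LWE samples, one can efficiently sample $(Z,b)$ with the following properties. The law of $Z$ is $N(0,(\log n)I_n)$ conditioned on $\|Z\|_\infty\le n$, whatever $\gamma$ is. Under the null, $b$ is uniform on $[0,1)$ and independent of $Z$. In the planted case, with $\xi=\langle s,Z\rangle$,
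$$|b-\gamma\xi|_{\mathbb T}\le n^{-4}.$$
Moreover, for every real $\alpha$, every $r\in[n^{-4},1/2]$ and every interval $J$,
$$
\mathbb P(|\gamma\xi-\alpha|_{\mathbb T}\le r,\ \xi\in J)=2r\{\mathbb P(N(0,\tau^2)\in J)+O(1/\tau)\}.\tag{2}
$$

*Proof.* Add independent $\mathrm{Unif}[0,1)$ variables to the coordinates of $(v,w)$ and divide by $q$, obtaining $(u,b)$. Then $u$ is uniform on $[0,1)^n$. In the planted case,
$$|b-\langle s,u\rangle|_{\mathbb T}\le n^{-5}+(n+1)/q\le n^{-4}.$$

For an untruncated Gaussian $Z$, let $\rho$ be the density of $\gamma Z\bmod1$. Poisson summation gives $\rho\le(1+3n^{-4})^n\le2$. Accept $u$ with probability $\rho(u)/2$, and draw $Z$ coordinatewise conditional on $\gamma Z\equiv u\pmod 1$. Restart if $\|Z\|_\infty>n$. These steps do not use $b$. Since $s$ is integral, $\gamma\xi\equiv\langle s,u\rangle\pmod1$.

Before truncation, $\xi\sim N(0,\tau^2)$. Let $h$ be the density of $\gamma\xi$ multiplied by $1_{\gamma J}$. It is unimodal with maximum $O(1/\tau)$, so $\sum_{j\in\mathbb Z}h(y+j)=\int h+O(1/\tau)$. Integrate over $|y-\alpha|\le r$. Truncation changes probabilities by $O(e^{-n})$, which gives (2). $\square$

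**Lemma B.2.** Fix $C$. Let $K\le n^3$, and let $P_a$, $a\in\mathcal A$, be polynomials of degree at most $k\ge1$ with coefficients bounded by $n^{Ck}$. For $d=n^{C'k}$, there are a map $Z\mapsto X$ and a parameter $\|\theta\|_1\le d$ such that
$$|\theta^\top X_a-2nP_a(\xi)|\le1\quad\text{for all }a.$$
The map is computable in time $\mathrm{poly}(d)$ and depends on neither $s$ nor the coefficients.

*Proof.* Give $X_a$ one block per action. Block $a$ lists all ordered products of at most $k$ coordinates of $Z/n$, rounded to multiples of $2^{-d}$. All other entries are zero. Expanding $2nP_a(\langle s,Z\rangle)$ defines block $a$ of $\theta$. The dimension and $\|\theta\|_1$ are both $n^{O(k)}$, so we can pad to dimension $d=n^{C'k}$ with $C'\ge3$. Rounding contributes at most $d2^{-d}$. $\square$

### B.2 Nested slabs

**Lemma B.3.** Fix $C_*\in(0,1)$ and $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. Let $1\le M\le n^{2/3}$ be an integer. There is an efficient sampler of $(Z,A)$, $A\in\{0,1\}$, from LWE samples. There are also polynomials $p_0,p_1$ of degree $O(M)$, with coefficients bounded by $n^{O(M)}$, such that the following hold.

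(a) Under the null, $A$ is independent of $Z$, and $1-C_*-4\varepsilon\le\mathbb P(A=0)\le1-C_*$.

In the planted case, for every $s$:

(b) Almost surely, $|p_1(\xi)|\ge1$ and $p_A(\xi)\ge1$. If $|\xi|\le M$, then $p_{1-A}(\xi)\le-1$.

(c) $\mathbb P(A=1\mid Z)\ge C_*$ whenever $p_1(\xi)>0$.

(d) $\mathbb P(A=1)=\Omega(1)$, $\ \mathbb P(A=0,|\xi|\le1)=\Omega(1/\tau)$, and $\mathbb P(|\xi|>M)=O(\tau/M+1/\tau)$.

*Proof. Step I: The sampler.* Set
$$\alpha=\varepsilon/8,\qquad W=16M/\varepsilon,\qquad\delta=1/(8W),\qquad\Gamma_1=[1-\delta,1+\delta].$$
Thus $2M\delta=\alpha/8$ and $\alpha/W=\varepsilon\delta$. For $j\in\mathbb Z$, let $I_j=\{j/\gamma:\gamma\in\Gamma_1\}$. Let $\mathcal B$ consist of $\pm(W+1/2)$ and the endpoints of $I_j$ for $|j|\le W$. Define
$$\Gamma_0=\{\gamma:\ |\gamma-1|\le(1-\varepsilon)\delta,\ \ |\gamma y-\alpha|_{\mathbb T}>6\zeta\text{ for all }y\in\mathcal B\}.$$

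The point $y=0$ excludes no $\gamma$. Every other $y\in\mathcal B$ has $|y|\ge1/2$, and $y\Gamma_1$ has length below $1$. It therefore excludes measure at most $24\zeta$. Since $W\zeta=o(\delta)$, we get $|\Gamma_0|\ge(1-2\varepsilon)|\Gamma_1|$.

In one trial, draw $A\sim\mathrm{Bern}(C_*)$ and $\gamma\sim\mathrm{Unif}(\Gamma_1)$ independently, and then draw $(Z,b)$ from Lemma B.1. Keep the trial if

- $A=1$ and $|b|_{\mathbb T}\le(1+\varepsilon)\zeta$, or
- $A=0$, $\gamma\in\Gamma_0$ and $|b-\alpha|_{\mathbb T}\le(1-\varepsilon)\zeta$.

Output $(Z,A)$ from the first kept trial. Under the null, the two keeping probabilities do not depend on $Z$. The ratio of that for $A=0$ to that for $A=1$ lies in $[1-4\varepsilon,1]$. This proves (a).

In the planted case, $n^{-4}\le\varepsilon\zeta$ gives the following.
$$
A=1:\quad\text{kept if }|\gamma\xi|_{\mathbb T}\le\zeta,\text{ and only if }|\gamma\xi|_{\mathbb T}\le1.2\zeta.\tag{3}
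$$
$$
A=0,\ \gamma\in\Gamma_0:\quad\text{kept if }|\gamma\xi-\alpha|_{\mathbb T}\le0.8\zeta,\text{ and only if }|\gamma\xi-\alpha|_{\mathbb T}\le\zeta.\tag{4}
$$
By (2), each action is kept with probability $\Theta(\zeta)$, and the first and third claims of (d) follow. The second follows from $\mathbb P(|\gamma\xi-\alpha|\le0.8\zeta)=\Omega(\zeta/\tau)$.

*Step II: The polynomials.* Let $I_j^+$ be the closed $3\zeta$-neighborhood of $I_j$. It lies within $1/6$ of $j$ for $|j|\le W$, and within $\alpha/4$ of $j$ for $|j|\le2M$. Put
$$U=\{y:|y|\ge W+1/2\}\cup\bigcup_{|j|\le W}I_j^+,$$
$$p_1(y)=\prod_{u\in\partial U}\frac{y-u}{\zeta},\qquad p_0(y)=\prod_{|j|\le M}\Big\{\frac{8(y-j)^2}{\alpha^2}-2\Big\}.$$
Their degrees and coefficients are as claimed. The polynomial $p_1$ is positive in the interior of $U$ and negative outside $U$.

If $A=1$, then (3) puts $\xi$ within $2\zeta$ of some $I_j$. For $|j|>W$, this forces $|\xi|\ge W+2/3$. In every case $\xi\in U$, at distance at least $\zeta$ from $\partial U$.

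If $A=0$, then (4) and the definition of $\Gamma_0$ give
$$\mathrm{dist}(\xi,\mathcal B)\ge5\zeta/\gamma\ge4\zeta,\tag{5}$$
so again $\mathrm{dist}(\xi,\partial U)\ge\zeta$. Hence $|p_1(\xi)|\ge1$ always, and $p_1(\xi)\ge1$ when $A=1$.

Suppose $|\xi|\le2M$, so that $|\gamma\xi-\xi|\le\alpha/8$. Then $A=1$ implies $|\xi|_{\mathbb T}\le\alpha/4$, and $A=0$ implies $|\xi|_{\mathbb T}\ge3\alpha/4$. Three conclusions follow.

- If $A=0$, every factor of $p_0(\xi)$ exceeds $1$. This also holds trivially when $|\xi|>2M$.
- If $A=1$ and $|\xi|\le M$, one factor of $p_0(\xi)$ is below $-1$ and the others exceed $1$.
- If $A=0$ and $|\xi|\le M$, then $\xi\notin U$, so $p_1(\xi)\le-1$.

This proves (b).

*Step III: Overlap at every context.* Let $w_a$ be the probability of keeping a trial given $Z$ and $A=a$. Within a trial, $A$, $\gamma$ and $Z$ are independent. By (3) and (4),
$$w_1\ge|F_1|/|\Gamma_1|,\qquad w_0\le|F_0|/|\Gamma_1|,$$
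where
$$F_1=\{\gamma\in\Gamma_1:|\gamma\xi|_{\mathbb T}\le\zeta\},\qquad F_0=\{\gamma\in\Gamma_0:|\gamma\xi-\alpha|_{\mathbb T}\le\zeta\}.$$
We show that $|F_0|\le|F_1|$ for $\xi\in U$. We may assume $F_0\ne\emptyset$, so (5) holds.

If $|\xi|\ge W$, then $|\alpha/\xi|\le\varepsilon\delta$. The translation $\gamma\mapsto\gamma-\alpha/\xi$ therefore maps $F_0$ into $F_1$.

If $|\xi|<W$, then $\xi\in I_j^+$ for some $j$. By (5), $\xi$ lies in $I_j$, at distance at least $4\zeta$ from its endpoints. Thus $[j-\zeta,j+\zeta]\subseteq\xi\Gamma_1$, which gives $|F_1|\ge2\zeta/|\xi|$. Since $\xi\Gamma_1$ has length below $1$, we also have $|F_0|\le2\zeta/|\xi|$.

So $w_0\le w_1$ whenever $\xi\in U$. Bayes' rule now yields
$$\mathbb P(A=1\mid Z)=\frac{C_*w_1}{C_*w_1+(1-C_*)w_0}\ge C_*.\qquad\square$$

## C Proofs of the lower bounds

Each proof builds a dataset from LWE samples, runs the supposed learner, and tests its policy on fresh samples. The learner is stopped at its time bound, and a default action is used if it gives no valid answer. Under the null we use only independence, so the data need not come from a valid instance.

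### C.1 Proof of Theorem 4.2 and its corollaries

The instance classes are nested, so assume $C_*\ge1/2$. Apply Lemma B.3 with $\varepsilon\le\epsilon/16$ and $M=\lceil\sqrt n\log n\rceil$. Apply Lemma B.2 to
$$P_0=p_0,\qquad P_1=\Big(1+\max_{|y|\le n^2}|p_0(y)|\Big)p_1.$$
Then $d=\exp(O(\sqrt n\log^2n))$, so $\mathrm{poly}(d)=\exp(o(n^\beta))$.

*Step I: The planted instance is valid.* Let $\mathbb P_X$ be the law of $X$, and let $e(x,a)=\mathbb P(A=a\mid X=x)$. The difference $P_1(\xi)-P_0(\xi)$ has the sign of $p_1(\xi)$ and magnitude at least $1$. Hence the optimal action is unique, and $\pi^*(X)=1\{p_1(\xi)>0\}$.

Lemma B.3(b) and (c) give $\mathbb P(A=\pi^*(X)\mid Z)\ge C_*$. Averaging given $X$ shows that the instance belongs to $\mathcal R(d,2,C_*)$.

*Step II: The rewards can be simulated.* Since $P_A(\xi)\ge1$, we have $\mu(X,A)\ge1-e^{-n}$. Give the learner the reward $1$ in every observation. This changes the law of the dataset by at most $Te^{-n}=o(1)$ in total variation.

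*Step III: The test.* When $|\xi|\le M$, we have $\mu(X,1-A)\le e^{-n}$. This event has probability $1-o(1)$, so every policy satisfies
$$\mathbb P(\hat\pi(X)\ne A)\le\mathcal L(\hat\pi)+o(1).$$
In the planted case, a learner achieving $1-C_*-\epsilon$ makes the left side at most $1-C_*-\epsilon+o(1)$, with probability $2/3-o(1)$. Under the null, independence makes it at least $1-C_*-\epsilon/4$.

Estimate this probability from $n$ fresh samples, and accept if the estimate is below $1-C_*-\epsilon/2$. The advantage is $2/3-o(1)$, contradicting Assumption 2.1(b). $\square$

For Corollary 4.3, run the construction with an overlap constant slightly above $\max\{C_*,1/2\}$ and with $\epsilon/2$ in place of $\epsilon$. Modify the behavior policy to toss a fair coin with probability $2\underline C$. For large $d$, the modified instance satisfies both promises and has the same policy values. Its dataset is within total variation $2T\underline C\le1/50$ of the original one. The same test therefore has advantage above $1/2$.

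For Corollary 4.4, take $C_*=1-\eta$, features $X_1$ and label $A$. The halfspace $1\{\theta^\top X_1>0\}$ has noise at most $\eta$ and error $o(1)$. Apply the test of Step III to the learned classifier. $\square$

### C.2 Proof of hardness in Theorem 4.5

Apply Lemma B.3 with $M=1$ and $\varepsilon=1/10$. In Lemma B.2, take $P_1=p_1$ and the constant $P_0=z_0/(2n)$, where $g(z_0)=1/2$. Now $d=n^{O(1)}$. The constant feature is not affected by rounding, so $\mu(X,0)=1/2$.

We have $\theta^\top X_1\ge n$ when $p_1(\xi)>0$, and $\theta^\top X_1\le-n$ otherwise. As in Appendix C.1, the instance belongs to $\mathcal R(d,2,C_*)$. Its reward gap is at least $1/3$ everywhere.

Simulate $Y\sim\mathrm{Bern}(1/2)$ if $A=0$, and $Y\sim\mathrm{Bern}(g(n))$ if $A=1$. In the latter case $\theta^\top X_1\in[n,d]$. Since $g'$ is eventually nonincreasing, the total simulation error is at most $Td\,g'(n)$.

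If (1) fails, then for every $c$ we have $g'(n)\le n^{-c}$ for infinitely many integers $n$. For polynomial $T$, the error thus tends to zero along a subsequence. For the logistic link it tends to zero even for $T=\exp(O(n^\beta))$.

Since $A=1$ implies $\pi^*(X)=1$, Lemma B.3(b) and (d) give
$$\mathrm{Cov}(\pi^*(X),A)=\mathbb P(A=1)\,\mathbb P(\pi^*(X)=0)=\Omega(1/\tau).$$
If $\mathcal L(\hat\pi)\le1/d$, then $\mathbb P(\hat\pi(X)\ne\pi^*(X))\le3/d=o(1/\tau)$. So $\mathrm{Cov}(\hat\pi(X),A)=\Omega(1/\tau)$ as well. Under the null this covariance is zero, and $n^3$ fresh samples separate the two cases.

This contradicts Assumption 2.1(a) for a polynomial-time learner. For part (b), choose $c$ with $d^c\le n^\beta$ to contradict Assumption 2.1(b). $\square$

### C.3 Proof of Theorem 5.2

*Step I: The data.* Fix an integer $G\ge10$. Draw $H$ uniformly from $\{0,\dots,G-1\}$, and draw $(Z,b)$ from Lemma B.1 with $\gamma=1$. Keep the trial if $|b-H/G|_{\mathbb T}\le\zeta$.

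Under the null, the kept $H$ is uniform and independent of $Z$. In the planted case, $y=G\xi$ lies within $2G\zeta\le1/4$ of an integer $l\equiv H\pmod G$.

Let $R=2Gn^2$, so that $|y|\le R/2$. The actions are the integers in $[-R,R)$, divided into $G$ groups by residue. Draw $A$ uniformly from group $H$. Report the reward $1$ and the propensities $1\{a\equiv H\}/(4n^2)$.

Below we choose polynomials $P_a$ with two properties.

1. $P_a\ge1$ for every $a$ in group $H$.
2. $P_l\ge P_a+1$ for every $a$ outside group $H$.

Embed them by Lemma B.2. By property 2, all optimal actions lie in group $H$. Thus $H$ is a function of $X$, the reported propensities are the true ones, and optimal actions have propensity at least $1/K$. By property 1, the reported rewards are correct up to total variation $Te^{-n}$.

Define $B_a(y)=4R^2-(y-a)^2$. On the support,
$$R^2\le B_a(y)\le4R^2,\qquad B_l(y)-B_a(y)\ge1/2\quad(a\ne l).\tag{6}$$

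*Step II: Part (a).* Take $G\ge2/\epsilon$ and $M=\lceil\sqrt n\log n\rceil$. Let
$$q_a(y)=\prod_{|j|\le4M,\ j\not\equiv a}\{16(y-j)^2-4\}.$$
The factor with $j=l$ is at most $-3$, and all others are at least $5$. Hence $q_a\ge1$ if $a\equiv H$. If $a\not\equiv H$ and $|l|\le4M$, then $q_a\le-3$. Always, $|q_a|\le\bar q:=(16R^2)^{8M+1}$.

Let $m$ be the least integer with $4^m\ge8\bar q$, and set
$$P_a=q_a(y)+\Big(\frac{y}{2M}\Big)^{2m}B_a(y).$$
Property 1 is immediate. If $|l|\le4M$, property 2 follows from the signs of the $q_a$ and (6). If $|l|>4M$, then $|y|\ge4M$, and
$$P_l-P_a\ge4^m/2-2\bar q\ge1.$$
Finally, if $|y|\le M$, the second term of $P_a$ is at most $1$. All actions outside group $H$ then have $P_a\le-2$.

The degree is $k=\Theta(\sqrt n\log^2n)$, so $\log d=\Theta(\sqrt n\log^3n)$ and $2R\le\lceil\log^4d\rceil\le n^3$. Add unused actions with $P_a=-1$, belonging to no group, until $K=\lceil\log^4d\rceil$.

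By (2), $\mathbb P(|y|>M)=o(1)$. Therefore
$$Q(\pi^*)=1-o(1),\qquad Q(\hat\pi)\le\mathbb P(\hat\pi(X)\in\text{group }H)+o(1).$$
A learner achieving $1-\epsilon$ makes the last probability at least $\epsilon-o(1)$, with probability $2/3-o(1)$. Under the null it is at most $1/G\le\epsilon/2$. Estimating it distinguishes in time $\exp(o(n^\beta))$, contradicting Assumption 2.1(b).

*Step III: Part (b).* Take $G=10$. For each integer $j\in[-R,R)$, define an instance by
$$P_a^{(j)}=16(y-j)^2B_a(y)+3\cdot1\{a\equiv j\}-2.$$
If $l\ne j$, then $16(y-j)^2\ge9$, and (6) gives properties 1 and 2. If $l=j$, the first term is nonnegative and $O(\zeta^2R^2)=o(1)$. Both properties hold again, and every action outside group $H$ has $P^{(j)}_a\le-1$.

These instances have degree $4$ and share a feature map with $n^3\le d\le n^{O(1)}$. The simulated dataset has the same law for all of them. On instance $j$,
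$$\mathcal L(\hat\pi)\ge\tfrac12\,\mathbb P(l=j,\ \hat\pi(X)\not\equiv H\mid\hat\pi).$$
Suppose the learner achieves $1/d$. Averaging over the dataset gives, uniformly in $j$,
$$\mathbb P(l=j,\ \hat\pi(X)\not\equiv H)\le2/d+(1/3+o(1))\,\mathbb P(l=j).$$
Summing over the $2R=o(d)$ values of $j$ yields $\mathbb P(\hat\pi(X)\equiv H)\ge2/3-o(1)$. Under the null this probability is $1/10$. Testing the congruence on one fresh sample contradicts Assumption 2.1(a). $\square$
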